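\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\theoremstyle{definition}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{remark}[theorem]{\textbf{Remark}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Hc}{\mathcal{H}(e)}
\newcommand{\Rhat}{\widehat{\mathfrak{R}}}
\newcommand{\Lhat}{\hat{L}_{\bm{x}}}
\newcommand{\sg}{{\bm{\sigma}}}

\begin{document}

\title{Bounding Regression Errors by Sample Splitting:\\ A Short Proof of the Modified Rademacher Complexity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The modified Rademacher complexity bound of Liu, Xu, Botterud, Zhang, and Kang controls the generalization error of a regression model by its training error, its empirical Rademacher complexity, and a bound on its mean square error. The original proof and the textbook alternative both combine ghost-sample symmetrization with a concentration theorem for nonlinear functions of the sample. This paper gives a proof that needs neither. We read each vector of Rademacher signs as a split of the sample, select one hypothesis on the negative part, and test it on the positive part. Only a sum of independent variables remains to be controlled, and the only results quoted are the inequalities of Jensen and Markov. The proof also gives more than the original theorem: the mean square error needs to be bounded only in expectation, and the confidence term is less than half as large.
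\end{abstract}

\section{Introduction}
Regression models learned from operating data can replace physical power grid models that are unavailable or too complex. To rely on such a model, an operator needs a guarantee on its error over unseen operating points. Liu \textsl{et al.}~\cite{liu} gave one, the modified Rademacher complexity (MRC) bound, and applied it to branch flow linearization and external network equivalents.

Their proof follows the classical plan for Rademacher bounds~\cite{koltchinskii,bbl,bm}. The largest generalization gap in the class is shown to concentrate around its mean. A second, ``ghost'' sample is used to compare this mean with the expected Rademacher complexity. The empirical complexity is then shown to concentrate as well. The concentration comes from a modified logarithmic Sobolev inequality~\cite{blm} in~\cite{liu}, and from McDiarmid's inequality~\cite{mcdiarmid} in textbooks, including recent ones~\cite{mohri,bandeira}. Most of the work lies in these concentration theorems, although the two means that they refer to do not appear in the final bound.

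We compare the gap with the empirical complexity directly, on the observed sample. Their difference is at most an average of hold-out errors, each of which involves a single hypothesis. This leads to three contributions:
\begin{enumerate}
\item We prove the MRC bound from first principles, with no ghost sample, martingale, entropy inequality, or bounded-difference estimate.
\item We assume only a second moment, so that the loss may be unbounded.
\item We reduce the confidence term from $3e\sqrt{2\log(2/\delta)/m}$ to $2e\sqrt{\log(1/\delta)/m}$. Here $m$ is the sample size, $\delta$ is the failure probability, and $e^2$ bounds the mean square error (MSE).
\end{enumerate}

Section~\ref{sec_pre} fixes the notation, reviews earlier proofs, and states the problem. Section~\ref{sec_bound} presents the bound and the two inequalities behind it, which are proved in the Appendix. Section~\ref{sec_comp} compares the proofs, and Section~\ref{sec_con} concludes.

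\section{Preliminaries and Problem Statement}\label{sec_pre}
\subsection{Generalization Error}
Let $\bm{x}=(x_1,\dots,x_m)$ be independent draws from a distribution $\mathcal{D}$. Let $\Hc$ be a nonempty hypothesis class that does not depend on $\bm{x}$. The loss in~\cite{liu} is $l(h,x)=|f(x)-h(x)|$, where $f$ is the true mapping. We only use that $l$ is real and nonnegative. All suprema run over $\Hc$. As usual, losses and suprema are taken to be measurable; for the suprema this is automatic when the class is countable. The letter $e$ always denotes the error level, and the exponential function is written $\exp$.

\begin{definition}[Generalization and empirical errors]
For a hypothesis $h$,
\begin{equation}
L(h)=\E_{x\sim\mathcal{D}}\,l(h,x),\qquad
\Lhat(h)=\frac1m\sum_{i=1}^m l(h,x_i).
\end{equation}
\end{definition}

\begin{definition}[Rademacher complexity]
Let $\E_\sg$ denote the average over all $\sg\in\{-1,1\}^m$. The empirical Rademacher complexity is
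\begin{equation}\label{eq_rad}
\Rhat(\Hc)=\E_\sg\sup_h\frac1m\sum_{i=1}^m\sigma_i\,l(h,x_i)\in[0,\infty].
\end{equation}
Its expectation over $\bm{x}$ is denoted by $\mathfrak{R}(\Hc)$.
\end{definition}

\subsection{The MSE Assumption and Earlier Proofs}
In~\cite{liu}, $\Hc$ collects the hypotheses that training on any $m$ points can produce. It is assumed that, for an arbitrary sample $\bm{x}$ from $\mathcal{D}$,
\begin{equation}\label{eq_mse}
\frac1m\sum_{i=1}^m l(h,x_i)^2\le e^2\quad\text{for all }h\in\Hc.
\end{equation}
Taking expectations gives the weaker condition
\begin{equation}\label{eq_moment}
\E_{x\sim\mathcal{D}}\,l(h,x)^2\le e^2\quad\text{for all }h\in\Hc,
\end{equation}
which is all that we shall use.

Condition \eqref{eq_mse} in fact forces $l\le e$, as one sees by taking $x_1=\dots=x_m$. Hence the MRC bound also follows from the classical theorem for bounded losses~\cite[Theorem~3.3]{mohri}. The shortest earlier proof that we know takes this route. It applies McDiarmid's inequality once, to $\sup_h(L(h)-\Lhat(h))-2\Rhat(\Hc)$, and shows by ghost-sample symmetrization that this variable has nonpositive mean (cf.~\cite{bbl}).

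Under moment conditions such as \eqref{eq_moment}, McDiarmid's inequality is unavailable. Maurer~\cite{maurer} proved a lower-tail bound for nonnegative sums, which settles the case of one hypothesis. Cortes \textsl{et al.}~\cite{cgm,cms} treated infinite classes through relative deviations. Recently, Eshima \textsl{et al.}~\cite[Corollary~3.14]{eshima} bounded the gap by $2\mathfrak{R}(\Hc)+e\sqrt{2\log(1/\delta)/m}$, using a tensorization inequality for the Kullback--Leibler divergence. Their confidence term is smaller than ours by a factor $\sqrt2$, but their bound contains $\mathfrak{R}$, which cannot be computed from the sample.

\subsection{Problem Statement}
Our target is the main theorem of Liu \textsl{et al.}~\cite[Theorem~6]{liu}. It asserts that under \eqref{eq_mse}, for each $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\Hc$ satisfy
\begin{equation}\label{eq_target}
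L(h)\le\Lhat(h)+2\Rhat(\Hc)+3e\sqrt{\frac{2\log(2/\delta)}{m}}.
\end{equation}

\section{The Rademacher Bound by Sample Splitting}\label{sec_bound}
We first state the bound and reduce it to two inequalities. We then record what the same argument gives for other losses.

\subsection{Theoretical Result}
\begin{theorem}[Empirical Rademacher bound under a second moment]\label{thm}
Assume \eqref{eq_moment} and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $h\in\Hc$,
\begin{equation}\label{eq_main}
L(h)\le\Lhat(h)+2\Rhat(\Hc)+2e\sqrt{\frac{\log(1/\delta)}{m}}.
\end{equation}
\end{theorem}
\noindent
Since \eqref{eq_mse} implies \eqref{eq_moment} and \eqref{eq_main} implies \eqref{eq_target}, this contains the theorem of~\cite{liu}.

A sign vector $\sg$ splits the sample into a testing part $T=\{i:\sigma_i=1\}$ and a training part, the complement of $T$. Define
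\begin{subequations}\label{eq_ab}
\begin{align}
a_\sg(h)&=\sum_{i\in T}L(h)-\sum_{i\notin T}l(h,x_i),\\
b_\sg(h)&=\sum_{i\in T}l(h,x_i)-\sum_{i\notin T}l(h,x_i),\\
\Delta_\sg&=\sup_h a_\sg(h)-\sup_h b_\sg(h).
\end{align}
\end{subequations}
Thus $b_\sg$ is the Rademacher sum in \eqref{eq_rad}, and $a_\sg$ is the same sum with the testing losses replaced by their means.

\textbf{Theorem~\ref{thm}} rests on two inequalities. The first is deterministic. For every sample with $\Rhat(\Hc)<\infty$ and every $h\in\Hc$,
\begin{equation}\label{eq_key1}
L(h)\le\Lhat(h)+2\Rhat(\Hc)+\frac2m\,\E_\sg\Delta_\sg.
\end{equation}
The second is that, with probability at least $1-\delta$,
\begin{equation}\label{eq_key2}
\E_\sg\Delta_\sg\le e\sqrt{m\log(1/\delta)}.
\end{equation}
Substituting \eqref{eq_key2} into \eqref{eq_key1} gives \eqref{eq_main}, which is trivial when $\Rhat(\Hc)=\infty$.

The size of the class does not enter \eqref{eq_key2} because $a_\sg$ depends only on the training part. A hypothesis that maximizes $a_\sg$ is therefore independent of the testing part, and $\Delta_\sg$ is at most the amount by which its total testing loss falls short of its mean. The Appendix proves both inequalities in full.

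\begin{remark}[Physical knowledge]
Condition \eqref{eq_moment} passes to subclasses. As in~\cite{liu}, the bound therefore holds for any nonempty $\Hc\cap\mathcal{P}$, where $\mathcal{P}$ is a fixed set of physically admissible models.
\end{remark}

\begin{remark}[Origin of the ingredients]
Selecting a hypothesis on one sample and testing it on another goes back to Vapnik and Chervonenkis~\cite{vc}. Bartlett \textsl{et al.}~\cite{bbl} measure complexity by the discrepancy between two parts of a sample, and averaging over random subsets is a standard step in decoupling~\cite[Section~6.1]{vershynin}. Controlling an average of dependent sums by convexity is Hoeffding's device~\cite[Section~5]{hoeffding}; see~\cite{bkl,cornec} for related bounds on cross-validation. The scalar estimate \eqref{eq_scalar} is the one used by Maurer~\cite{maurer}. What we add is the comparison \eqref{eq_ab}--\eqref{eq_key1}, which makes these tools sufficient. We have not seen it in earlier work.
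\end{remark}

\subsection{Other Loss Assumptions}
The argument turns any Chernoff bound for one hypothesis into a uniform bound, with $m/2$ in place of $m$. This extension is not needed for \textbf{Theorem~\ref{thm}}.

\begin{proposition}\label{prop}
In place of \eqref{eq_moment}, assume that $\sup_hL(h)<\infty$ and that, for some $\lambda>0$ and $\psi\ge0$,
\begin{equation}\label{eq_psi}
\E_x\exp\big(\lambda[L(h)-l(h,x)]\big)\le\exp\psi
\end{equation}
for all $h\in\Hc$. Then \textbf{Theorem~\ref{thm}} holds with the last term of \eqref{eq_main} replaced by $\big(\psi+\frac2m\log\frac1\delta\big)/\lambda$.
\end{proposition}
\begin{proof}
The proofs of \eqref{eq_key1} and \eqref{eq_markov} in the Appendix use \eqref{eq_moment} only through these two assumptions. Substitute \eqref{eq_markov} into \eqref{eq_key1}.
\end{proof}

For example, suppose that $0\le l\le e$, as happens under \eqref{eq_mse}, and in classification with $e=1$. Hoeffding's lemma~\cite{hoeffding} states that \eqref{eq_psi} then holds for every $\lambda$ with $\psi=\lambda^2e^2/8$. Taking $\lambda=(4/e)\sqrt{\log(1/\delta)/m}$ gives the confidence term $e\sqrt{\log(1/\delta)/m}$.

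\section{Comparison of the Proofs}\label{sec_comp}
\subsection{Tools and Constants}
Table~\ref{tab} lists what each proof needs and what it gives.

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Three Proofs of the MRC Bound.}
\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
 & Liu \textsl{et al.}~\cite{liu} & Classical, shortest form & \textbf{Theorem~\ref{thm}}\\
\midrule
Concentration theorem & Modified log-Sobolev, twice & McDiarmid, once & None\\
Effect of replacing one point & Estimated for gap and $\Rhat$ & Estimated for gap and $\Rhat$ & Not needed\\
Ghost sample and swapping & Needed & Needed & Not needed\\
Assumption & \eqref{eq_mse} & $0\le l\le e$ & \eqref{eq_moment}\\
Confidence term, in units of $e/\sqrt m$ & $3\sqrt{2\log(2/\delta)}$ & $3\sqrt{\log(1/\delta)/2}$ & $2\sqrt{\log(1/\delta)}$\\
Value at $\delta=0.05$ & 8.15 & 3.67 & 3.46\\
\bottomrule
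\end{tabular}
\end{table*}

Written out in full, the classical proof consists of Hoeffding's lemma, a martingale decomposition with bounds on its increments, a Chernoff bound, two bounded-difference estimates, and the symmetrization argument. Of these, we keep the Chernoff bound, and we replace Hoeffding's lemma by a second-order Taylor bound. The remaining steps give way to the three short displays \eqref{eq_average}, \eqref{eq_holdout}, and \eqref{eq_jensen}.

\subsection{An Unbounded Example}
The proof in~\cite{liu} bounds $\mathfrak{R}$ by $\Rhat$ plus a confidence term. Under \eqref{eq_moment} this step is false, so it has to be avoided.

Let $\mathcal{D}$ give mass $p_k=1/(k(k+1))$ to each integer $k\ge1$. Let $f=0$, and let $h_k$ equal $p_k^{-1/2}$ at $k$ and zero elsewhere. The class $\{h_k\}$ satisfies \eqref{eq_moment} with $e=1$, and $\Rhat\le\max_i p_{x_i}^{-1/2}$ is finite for every sample. Each supremum in \eqref{eq_rad} is nonnegative, because some $k$ is not sampled. Keeping only $\sg=(1,\dots,1)$ gives $\Rhat\ge p_{x_1}^{-1/2}/(m2^m)$. Hence
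\[
\mathfrak{R}\ge\frac{1}{m2^m}\sum_{k\ge1}\sqrt{p_k}=\infty.
\]
The right side of \eqref{eq_main} is always finite here, while any bound containing $\mathfrak{R}$ is infinite.

\section{Conclusion}\label{sec_con}
The MRC bound is a hold-out bound averaged over all splits of the sample. Seen in this way, it needs neither a ghost sample nor concentration of suprema, and it holds for unbounded losses with a smaller confidence term. The argument tests on half of the sample on average, which costs a factor $\sqrt2$ relative to Maurer's bound for one hypothesis. We do not know whether this factor is necessary.

\appendices
\section{Proof of \textbf{Theorem~\ref{thm}}}
If $e=0$, then $L(h)=0$ for all $h$ and \eqref{eq_main} is trivial, so let $e>0$. Since $l\ge0$ and $L(h)\le e$, the supremum of $a_\sg$ is finite. If the supremum of $b_\sg$ is infinite, then $\Delta_\sg=-\infty$, and we read $\exp(-\infty)$ as $0$.

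\subsection{Proof of inequality \eqref{eq_key1}}
Each index belongs to $T$ for exactly half of the sign vectors. Therefore, for every $h$,
\begin{equation}\label{eq_average}
\begin{aligned}
\frac m2\big(L(h)-\Lhat(h)\big)&=\E_\sg a_\sg(h)\le\E_\sg\sup_g a_\sg(g)\\
&=m\Rhat(\Hc)+\E_\sg\Delta_\sg.
\end{aligned}
\end{equation}
Multiplying by $2/m$ gives \eqref{eq_key1}.\hfill$\square$

\subsection{Proof of inequality \eqref{eq_key2}}
Let $\lambda>0$ and $\psi=\lambda^2e^2/2$. For $t\ge0$ we have $\exp(-t)\le1-t+t^2/2$. So by \eqref{eq_moment}, every fixed $h$ satisfies
\begin{equation}\label{eq_scalar}
\begin{aligned}
\E_x\exp\big(-\lambda l(h,x)\big)&\le1-\lambda L(h)+\psi\\
&\le\exp\big(\psi-\lambda L(h)\big).
\end{aligned}
\end{equation}

Fix $\sg$ and the training points $(x_i)_{i\notin T}$. This determines the function $a_\sg$. Given $\eta>0$, choose $g\in\Hc$ with $a_\sg(g)\ge\sup_h a_\sg(h)-\eta$. Whatever the testing points are,
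\begin{equation}\label{eq_holdout}
\Delta_\sg-\eta\le a_\sg(g)-b_\sg(g)=\sum_{i\in T}\big[L(g)-l(g,x_i)\big].
\end{equation}
The testing points are independent, and $g$ does not depend on them. By \eqref{eq_scalar}, the expectation of $\exp(\lambda\Delta_\sg)$ over these points is thus at most $\exp(\lambda\eta+|T|\psi)$. This estimate no longer involves $g$. Letting $\eta\to0$ and then integrating over the training points, we obtain
\begin{equation}\label{eq_split}
\E_{\bm{x}}\exp\big(\lambda\Delta_\sg-|T|\psi\big)\le1\quad\text{for every }\sg.
\end{equation}

Since $\E_\sg|T|=m/2$, Jensen's inequality and \eqref{eq_split} give
\begin{equation}\label{eq_jensen}
\begin{aligned}
&\E_{\bm{x}}\exp\big(\lambda\E_\sg\Delta_\sg-m\psi/2\big)\\
&\qquad\le\E_\sg\E_{\bm{x}}\exp\big(\lambda\Delta_\sg-|T|\psi\big)\le1.
\end{aligned}
\end{equation}
By Markov's inequality, with probability at least $1-\delta$,
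\begin{equation}\label{eq_markov}
\E_\sg\Delta_\sg\le\frac{m\psi/2+\log(1/\delta)}{\lambda}.
\end{equation}
Take $\lambda=(2/e)\sqrt{\log(1/\delta)/m}$. Then $m\psi/2=\log(1/\delta)$, and the right side equals $e\sqrt{m\log(1/\delta)}$. This proves \eqref{eq_key2}, and with it \textbf{Theorem~\ref{thm}}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{liu}
Y.~Liu, B.~Xu, A.~Botterud, N.~Zhang, and C.~Kang, ``Bounding regression errors in data-driven power grid steady-state models,'' arXiv:1910.13613, 2019.

\bibitem{koltchinskii}
V.~Koltchinskii, ``Rademacher penalties and structural risk minimization,'' \emph{IEEE Transactions on Information Theory}, vol.~47, no.~5, pp.~1902--1914, 2001.

\bibitem{bbl}
P.~L. Bartlett, S.~Boucheron, and G.~Lugosi, ``Model selection and error estimation,'' \emph{Machine Learning}, vol.~48, pp.~85--113, 2002.

\bibitem{bm}
P.~L. Bartlett and S.~Mendelson, ``Rademacher and Gaussian complexities: Risk bounds and structural results,'' \emph{Journal of Machine Learning Research}, vol.~3, pp.~463--482, 2002.

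\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{mcdiarmid}
C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge University Press, 1989, pp.~148--188.

\bibitem{mohri}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar, \emph{Foundations of Machine Learning}, 2nd~ed. MIT Press, 2018.

\bibitem{bandeira}
A.~S. Bandeira, A.~Singer, and T.~Strohmer, ``Mathematics of data science,'' arXiv:2607.11938, 2026.

\bibitem{maurer}
A.~Maurer, ``A bound on the deviation probability for sums of non-negative random variables,'' \emph{Journal of Inequalities in Pure and Applied Mathematics}, vol.~4, no.~1, Art.~15, 2003.

\bibitem{cgm}
C.~Cortes, S.~Greenberg, and M.~Mohri, ``Relative deviation learning bounds and generalization with unbounded loss functions,'' arXiv:1310.5796, 2013.

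\bibitem{cms}
C.~Cortes, M.~Mohri, and A.~T. Suresh, ``Relative deviation margin bounds,'' arXiv:2006.14950, 2020.

\bibitem{eshima}
H.~Eshima, A.~R. Esposito, and A.~Paudice, ``A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization,'' arXiv:2610.21103, 2026.

\bibitem{vc}
V.~N. Vapnik and A.~Y. Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory of Probability and its Applications}, vol.~16, no.~2, pp.~264--280, 1971.

\bibitem{vershynin}
R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, no.~301, pp.~13--30, 1963.

\bibitem{bkl}
A.~Blum, A.~Kalai, and J.~Langford, ``Beating the hold-out: Bounds for K-fold and progressive cross-validation,'' in \emph{Proceedings of the Twelfth Annual Conference on Computational Learning Theory}, 1999, pp.~203--208.

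\bibitem{cornec}
M.~Cornec, ``Estimating subagging by cross-validation,'' arXiv:1011.5142, 2010.
\end{thebibliography}

\end{document}
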